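# Bottleneck Steiner Tree with Few Steiner Vertices: A Short Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite metric space, a subset of its points called terminals, and a positive integer $k$, we consider the problem of connecting the terminals by a tree that uses at most $k$ other points and whose longest edge is as short as possible. Abu-Affash, Carmi and Katz gave a polynomial-time 2-approximation algorithm, and showed that no smaller constant ratio is achievable unless $P = NP$. We give short, self-contained proofs of both results. The ratio 2 follows from a single count of the vertices that every solution must contain, with no decomposition or rebuilding of an optimal tree.

## 1 Introduction

Let $G = (V, E)$ be a complete graph whose edge lengths are given by a metric $d$, and let $R \subseteq V$ be a set of *terminals*. The other vertices are *Steiner vertices*. A *Steiner tree* is a tree in $G$ that contains $R$, and its *bottleneck* is the length of its longest edge. A Steiner tree with at most $k$ Steiner vertices is a *$k$-ST*. In the *$k$-Bottleneck Steiner Tree* ($k$-BST) problem, the input is $G$, $d$, $R$ and $k$, and the task is to find a $k$-ST of minimum bottleneck.

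In the geometric version, the Steiner points may be placed anywhere in the Euclidean plane. Wang and Du [10] ruled out ratios below $\sqrt{2}$ for this version, assuming $P \neq NP$, and obtained ratio 2 by subdividing the edges of a minimum spanning tree. Wang and Li [11] lowered the ratio to 1.866.

Abu-Affash [1] obtained ratio 2 when the Steiner points must come from a given finite set in the plane. Abu-Affash, Carmi and Katz [2] extended this to all finite metrics and proved a matching hardness result. (The metric assumption is explicit in their journal version.) The analysis in [1] and in the conference version of [2], which is the simplest earlier one we know, transforms an optimal tree. It splits the tree into full components, roots each of them, and repeatedly removes a deepest terminal, charging a new edge to the Steiner vertices removed with it. The new edges are then assembled into a spanning tree of the terminals. Finally, this tree is compared with the algorithm's tree under rounded weights, a step for which [2] invokes a lemma of [10].

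In this paper, we replace all of these steps by one count. We label the Steiner vertices that a solution is forced to contain by pairs consisting of a radius and a cluster of terminals. Different labels give different vertices, because each label can be read off from the vertex's nearest terminals. The optimal tree is left untouched, and only its connectivity is used. We also shorten the hardness proof, by starting from ordinary vertex cover instead of connected vertex cover in planar graphs.

Our contribution is the analysis. The algorithm is that of [1, 2], except that we measure a path by its number of edges rather than its number of Steiner vertices. It follows the threshold method of Hochbaum and Shmoys [7]. The count is a vertex version of the familiar technique of packing disjoint *moats* around clusters; see Jünger and Pulleyblank [8], Agrawal, Klein and Ravi [3], and Goemans and Williamson [6]. Recently, Braun et al. [4] showed for the Euclidean version that the optimal bottleneck is at least half the length of the $k$-th longest edge in a minimum spanning tree of the terminals. Their bound corresponds to using radius 1 alone in our count.

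## 2 Hardness Result

We use the construction of [2] with one change: all Steiner vertices are at distance 1 from each other. Section 3 does not depend on this section.

**Theorem 1** *Unless $P = NP$, there is no $\varepsilon > 0$ for which the metric $k$-BST problem has a polynomial-time $(2-\varepsilon)$-approximation algorithm.*

**Proof.** It is NP-complete to decide whether a graph $H = (U, F)$ has a vertex cover of size at most $k$ [5, 9], and we may assume that $|F| \ge 2$ and $k \ge 1$. Take $F$ as the terminals and $U$ as the Steiner vertices. Put distance 1 between any two members of $U$, and between each $f \in F$ and its two endpoints. Put distance 2 between all other pairs. Since all these distances are 1 or 2, they form a metric.

If $C$ is a vertex cover of size at most $k$, join $C$ by a path and attach each terminal to one of its endpoints in $C$. This is a $k$-ST with bottleneck 1. Conversely, in a $k$-ST with bottleneck less than 2, each terminal has a neighbor, which must be one of its endpoints. The Steiner vertices of the tree therefore form a vertex cover. Hence a $(2-\varepsilon)$-approximation has bottleneck less than 2 exactly when $H$ has a vertex cover of size at most $k$. □

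Replacing the distance 2 by an arbitrarily large constant shows that, without the triangle inequality, no constant ratio is achievable unless $P = NP$.

## 3 2-Approximation Algorithm

We assume that $|R| \ge 2$, since otherwise no edge is needed. For $\lambda > 0$, let $G_\lambda$ be the graph on $V$ formed by the edges of length at most $\lambda$. Our goal is to find a $k$-ST in $G_{2\lambda}$ whenever one exists in $G_\lambda$.

Fix $\lambda$ such that all terminals lie in one component of $G_\lambda$. Let $h(u,v)$ be the least number of edges on a path from $u$ to $v$ in $G_\lambda$, and write $h(v,A) = \min_{a \in A} h(v,a)$. Let $M$ be a minimum spanning tree of the complete graph on $R$ with weights $h$.

For each edge $(p,q)$ of $M$, take a path $p = x_0, x_1, \ldots, x_\ell = q$ in $G_\lambda$ with $\ell = h(p,q)$, and *select* the vertices $x_{2j}$ with $0 < 2j < \ell$. Let $S$ be the set of all selected vertices. By the triangle inequality, consecutive vertices of the sequence $p, x_2, x_4, \ldots, q$ are adjacent in $G_{2\lambda}$. Since $M$ spans $R$,

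$$R \cup S \text{ induces a connected subgraph of } G_{2\lambda}. \tag{1}$$

It remains to bound the size of $S$.

**Lemma 2** *Every Steiner tree $T$ in $G_\lambda$ has at least $|S|$ Steiner vertices.*

**Proof.** For an integer $j \ge 1$, let $m_j$ be the number of edges of $M$ of weight greater than $2j$. These are the edges for which a vertex $x_{2j}$ is selected, so $|S| \le \sum_j m_j$.

Consider any $j$ with $m_j > 0$. Deleting these $m_j$ edges from $M$ splits $R$ into $m_j + 1$ parts, which we call *$j$-clusters*. Terminals $p$ and $q$ in different $j$-clusters satisfy

$$h(p,q) > 2j, \tag{2}$$

for otherwise $(p,q)$ could replace a deleted edge on the path from $p$ to $q$ in $M$, giving a lighter spanning tree.

For each $j$-cluster $A$, walk in $T$ from a terminal in $A$ to a terminal outside $A$. The value $h(\cdot, A)$ starts at 0, changes by at most 1 in each step, and ends above $2j$ by (2). So $T$ has a vertex $v = v(j,A)$ with $h(v,A) = j$. By (2) again, every terminal $q \notin A$ satisfies

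$$h(v,q) \ge h(q,A) - h(v,A) > j.$$

Thus $h(v,R) = j$, and all terminals nearest to $v$ under $h$ lie in $A$. In particular, $v$ is a Steiner vertex, and it determines both $j$ and $A$. The vertices $v(j,A)$ are therefore all distinct, and their number is at least $\sum_j m_j \ge |S|$. □

The algorithm looks for the smallest edge length at which $S$ fits the budget.

**Algorithm 1** (input: $G$, $d$, $R$, $k$)

1: **for** each edge length $\lambda$ of $G$, in increasing order, **do**
2: $\quad$ **if** all terminals lie in one component of $G_\lambda$ **then**
3: $\quad\quad$ compute $M$ and $S$ as above
4: $\quad\quad$ **if** $|S| \le k$ **then**
5: $\quad\quad\quad$ **return** a spanning tree of the subgraph of $G_{2\lambda}$ induced by $R \cup S$

We can now deduce the main theorem of [2].

**Theorem 3** *For every instance of the metric $k$-BST problem, Algorithm 1 returns in polynomial time a $k$-ST whose bottleneck is at most twice the optimum.*

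**Proof.** The optimal bottleneck $\lambda^*$ is an edge length, and $G_{\lambda^*}$ contains a $k$-ST. So $\lambda^*$ passes the test in line 2 and, by Lemma 2, the test in line 4. The algorithm therefore stops at some $\lambda \le \lambda^*$. The tree in line 5 exists by (1). It has at most $|S| \le k$ Steiner vertices, and its bottleneck is at most $2\lambda \le 2\lambda^*$.

There are at most $\binom{|V|}{2}$ iterations. Each requires a breadth-first search from every terminal and a minimum spanning tree computation, so the running time is polynomial. □
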